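# The Complexity of Near-Optimal Verifiable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiable learning trains models whose robustness against evasion attacks can be checked exactly and efficiently. Existing methods restrict the shape of a tree ensemble, and they give no bound on how much robustness the restriction forfeits. We determine how expensive verification becomes when almost none may be forfeited.

For every norm and every dataset of $n$ instances, we construct a classifier that is robust at budget $k$ on as many training instances as the best of *all* classifiers is at budget $(1+\varepsilon)k$. For $L_p$-norms, training and prediction take polynomial time. Robustness can be verified exactly, on any input and at any positive budget, by $n^{O(\varepsilon^{-2}\log n)}$ small convex programs, whatever the dimension.

The exponent $\log n$ is optimal up to $\log\log n$ factors, over all model classes. Assuming the non-uniform Exponential Time Hypothesis, there are datasets on which our classifier has $L_\infty$-robustness $100\%$, while every model with robustness $51\%$ at the same budget $k$ needs verifiers of size $n^{\tilde\Omega(\log n)}$ for budgets up to $k$.

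## 1 Introduction

A classifier is robust on an input if no small perturbation makes it return a wrong label. Deciding this is NP-hard for decision tree ensembles [14]. Calzavara, Cazzaro, Pibiri and Prezza [7] responded with *verifiable learning*: choose the model class so that the decision becomes easy. Their large-spread ensembles keep the thresholds of different trees far apart, which permits exact verification in polynomial time. The approach has since been extended to boosting [6] and relaxed by means of a type system [4].

These works measure the cost of their restrictions by experiment. They leave open whether the cost comes from the particular restriction or from verifiability itself. The question is already unresolved on the training set. The best robustness attainable there can be computed by bipartite matching, and a nearest neighbor rule attains it [21]. For the Euclidean norm this rule is also efficiently verifiable, but for $L_1$ and $L_\infty$ its verification is NP-hard [19]. Such hardness results concern one representation at a time. They do not say whether some other model is both robust and easy to verify.

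### Contributions

We give matching upper and lower bounds that do not depend on a choice of model class.

1. We define *veto ensembles*, in which an attack succeeds as soon as it succeeds against one member. They can be verified one member at a time against any convex attacker (Section 3).

2. We show that veto ensembles of quasi-polynomial size attain optimal robustness on every dataset and for every norm, up to a factor $1+\varepsilon$ in the budget. In contrast, large-spread ensembles of polynomial size can lose a factor polynomial in the dimension on just four instances (Section 4).

3. We prove that quasi-polynomial verification is necessary under a standard complexity assumption. On our hard datasets, every model with a substantially faster verifier is barely more robust than a constant classifier, however much time is spent on training (Section 5).

## 2 Background

Table 1 collects the notation. Logarithms are binary unless written $\ln$.

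| Symbol | Meaning |
|---|---|
| $x,z$ | Instances in $\mathbb R^d$ |
| $y$ | Label in $\{+1,-1\}$ |
| $n$ | Number of training instances |
| $R^y$ | Instances of the set $R$ that have label $y$ |
| $B(x,k)$ | Closed ball of radius $k$ around $x$ |
| $r_k(h)$ | Training robustness of $h$ at budget $k$ |
| $\mathrm{OPT}_k$ | Maximum of $r_k(h)$ over all classifiers |

*Table 1: Notation.*

### 2.1 Supervised Learning

A dataset consists of $n\ge2$ labeled instances. A classifier is a function $h:\mathbb R^d\to\{+1,-1\}$. We sometimes allow a classifier to abstain, which always counts as an error. In statements about running time, all numerical inputs are rational.

### 2.2 Decision Trees and Tree Ensembles

A decision tree routes an input $z$ to a leaf through tests $z_f\le v$. An *oblique* tree may use arbitrary linear tests. An ensemble adds the outputs of its trees and compares the sum with a threshold. Majority voting is a special case.

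An ensemble is *large-spread* for budget $k$ if any two thresholds placed on the same feature by different trees are more than $2k$ apart [7].

### 2.3 Robustness

Fix a norm. A classifier $h$ is *robust* on $(x,y)$ at budget $k$ if $h(z)=y$ for all $z\in B(x,k)$. The number $r_k(h)$ is the fraction of training instances with this property. A learning method has *loss* $\lambda$ if, for every dataset and every $k$, it returns a classifier with

$$r_k(h)\ \ge\ \mathrm{OPT}_{\lambda k}.$$

An *exact verifier* for a model trained at budget $k$ receives any $(x,y)$ and any budget $0<k'\le k$. It decides whether the model is robust on $(x,y)$ at budget $k'$. Large-spread and well-typed ensembles have such verifiers, since their defining conditions persist when the budget decreases.

## 3 Efficient Robustness Verification

### 3.1 Key Intuitions

To defeat a majority vote, an attacker must fool many members with a single perturbation. Deciding whether the individual attacks can be combined is the hard part of verification. The large-spread condition ensures that they never interfere.

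There is another way to avoid the difficulty. Suppose that each member may *veto* a label on a convex region, and that a label is returned only when no member vetoes it. The attacker then needs to reach just one region, so attacks never have to be combined.

The work moves to the learner. Every input must be covered by some veto, or else both labels would survive there. At the same time, no veto may come close to a training instance with the vetoed label. For the Euclidean norm, slightly enlarged Voronoi cells meet both requirements on separated data. For other norms, Voronoi cells are not convex.

### 3.2 Veto Ensembles

**Definition 1 (Veto Ensemble).** A *veto ensemble* $V$ is a finite set of pairs $(P,y)$, where $P$ is an open polyhedron and $y$ is a label, such that the polyhedra cover $\mathbb R^d$. Let $W_y$ be the union of the polyhedra paired with $y$. On input $z$, the ensemble returns $y$ if $z\notin W_y$, and it abstains if $z\in W_{+1}\cap W_{-1}$.

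The covering condition makes the prediction well defined. The next notion lets us remove abstention without changing the answer to any robustness query.

**Definition 2 (Completion).** A classifier $h:\mathbb R^d\to\{+1,-1\}$ is a *completion* of $V$ if, for each label $y$, the set $\{z:h(z)\ne y\}$ is a dense subset of $W_y$.

### 3.3 Robustness Verification of Veto Ensembles

**Proposition 1.** *Let $h$ be a completion of $V$, and let $A$ be a convex set with nonempty interior. The following are equivalent:*

1. *$V$ returns $y$ everywhere on $A$;*
2. *$h$ returns $y$ everywhere on $A$;*
3. *$A\cap P=\varnothing$ for every member $(P,y)$ of $V$.*

*Proof.* Items 1 and 3 both say that $A$ misses $W_y$, and this implies item 2. Conversely, suppose that $A$ meets the open set $W_y$. Since $A$ lies in the closure of its interior, $A\cap W_y$ contains a nonempty open set. By density, that set contains a point where $h\ne y$. ∎

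A ball $B(x,k')$ with $k'>0$ meets a nonempty open polyhedron exactly when the distance from $x$ to its closure is less than $k'$. Verification therefore takes one convex distance computation per member. This is a linear program for $L_1$ and $L_\infty$, and a convex quadratic program for $L_2$. Both can be solved exactly in polynomial time [16]. For other norms, we count the distance comparisons.

## 4 Training Veto Ensembles

### 4.1 Design Space

We first examine what tree-based models of polynomial size can achieve. The two propositions below are proved in Appendix C. The first shows that the large-spread condition can be very costly.

**Proposition 2.** *Let $1\le p<\infty$. There are four instances in $\mathbb R^{d+1}$ with $\mathrm{OPT}_k=1$ in the $L_p$-norm for all $k<1/2$, and with the following property. For $0<k<1/2$, every ensemble that is large-spread for budget $k$ and has $r_k=1$ contains a tree with more than $2^{k^{p+1}d/2}$ leaves.*

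Large-spread ensembles of polynomial size thus have loss $\Omega((d/\log d)^{1/(p+1)})$. Other tree-based models do much better.

**Proposition 3.** *The following models can be trained in polynomial time.*

1. *For $L_\infty$: a majority-voting tree ensemble with loss $2$, with $O(nd)$ nodes, and with an exact verifier that performs $O(nd)$ operations.*
2. *For each $L_p$-norm: an oblique tree with loss $O(\log\log n)$ and at most $n^2$ leaves, which can be verified with one convex program per leaf.*

The second item adapts an argument of Indyk [13]. Neither construction has loss close to $1$, and Section 5 explains why.

### 4.2 Proposed Training Algorithm

#### 4.2.1 Preliminaries

Fix $k>0$ and $0<\varepsilon\le1$. For each pair $x,x'$ of instances with opposite labels, choose a rational vector $u_{x,x'}=-u_{x',x}$ of dual norm at most $1$ such that

$$u_{x,x'}\cdot(x-x')\ \ge\ (2+\varepsilon)k \tag{1}$$

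whenever $\|x-x'\|>(2+2\varepsilon)k$. Such vectors exist by duality. For a fixed $p\in\mathbb N\cup\{\infty\}$ with $p\ge1$, they are obtained in polynomial time by rounding the extremal vector in Hölder's inequality.

Say that $x$ and $x'$ *conflict* if (1) fails. Conflicts form a bipartite graph, so a largest conflict-free set $S$ can be found by matching. This step is the adversarial pruning of [21].

Let $U$ be the set of vectors $u_{x,x'}$ with $x,x'\in S$, and define

$$\ell_{x,x'}(z)=u_{x,x'}\cdot\Big(z-\frac{x+x'}2\Big).$$

Then $\ell_{x',x}=-\ell_{x,x'}$. For $x,x'\in S$, inequality (1) gives

$$\ell_{x,x'}(z)\ \ge\ \varepsilon k/2\qquad\text{for all } z\in B(x,k). \tag{2}$$

#### 4.2.2 Training Algorithm

For a fixed input $z$, view the numbers $\ell_{x,x'}(z)$ as the payoffs of a zero-sum game between the two classes. By the minimax theorem, one class has a mixed strategy that holds every instance of the other class to a payoff of at most zero. By (2), this strategy proves that $z$ lies outside all the balls of that other class.

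Two properties make these proofs useful. The inputs for which a given strategy is a valid proof form a polyhedron, because the payoffs are affine in $z$. Moreover, when the payoffs are $O(k)$, a strategy can be replaced by a short random sample from it [1, 18], so few polyhedra are needed. To bound the payoffs, we first localize $z$ by median cuts, as in Indyk's data structures for $L_\infty$ [13].

Put $t=\lceil200\,\varepsilon^{-2}\ln n\rceil$. The ensemble consists of all members emitted by $\mathrm{Build}(S,\mathbb R^d)$.

> **Algorithm 1.** $\mathrm{Build}(R,C)$, for $R\subseteq S$ and an open polyhedron $C$.
>
> 1. If $R=\varnothing$, emit $(C,+1)$ and return.
> 2. For each $u\in U$, let $\mu_u$ be the median of the values $u\cdot x$ over $x\in R$. Use the midpoint convention, so that $\mu_{-u}=-\mu_u$.
> 3. For each $u\in U$, call Build on
> $$\{x\in R:\ u\cdot x>\mu_u\}\quad\text{and}\quad\{z\in C:\ u\cdot z>\mu_u+k\}.$$
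> 4. Set
> $$C_0=\{z\in C:\ |u\cdot z-\mu_u|<2k\ \text{ for all }u\in U\},$$
> $$R_0=\{x\in R:\ |u\cdot x-\mu_u|<3k\ \text{ for all }u\in U\}.$$
> 5. If some label $y$ is absent from $R_0$, emit $(C_0,y)$ and return. If both are absent, take $y=+1$.
> 6. For each label $y$ and each tuple $J=(x'_1,\dots,x'_t)\in(R_0^{-y})^t$, emit $(P_{y,J},y)$, where
> $$P_{y,J}=\Big\{z\in C_0:\ \frac1t\sum_{j=1}^t\ell_{x,x'_j}(z)<\frac{\varepsilon k}2\ \text{ for all }x\in R_0^{y}\Big\}.$$

Our first main result is proved in Appendix A.

**Theorem 1.** *For every norm, every dataset, every $k>0$ and every $0<\varepsilon\le1$, Algorithm 1 defines a veto ensemble $V$ with*

$$r_k(V)\ \ge\ \mathrm{OPT}_{(1+\varepsilon)k}.$$

*It has $n^{O(\varepsilon^{-2}\log n)}$ members, each given by $O(n^2)$ inequalities, and the hidden constants are absolute. Given $S$ and the vectors $u_{x,x'}$, a completion of $V$ can be evaluated in time polynomial in the input length and $1/\varepsilon$.*

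#### 4.2.3 Complexity

The trained model stores only $S$ and the vectors $u_{x,x'}$. For $L_p$-norms, training and prediction therefore take polynomial time.

Only the verifier enumerates the members. By Proposition 1, it decides robustness against $L_1$-, $L_2$- and $L_\infty$-attackers in time $n^{O(\varepsilon^{-2}\log n)}$ times a polynomial in the input length. Neither the attacker's norm nor its budget has to be the one used in training.

#### 4.2.4 Generalization

The guarantee extends to unseen data. As for nearest neighbor rules, the sample size depends on a covering number, which can be exponential in the intrinsic dimension of the data.

**Corollary 1.** *Suppose that the support of the data distribution can be partitioned into $N$ measurable sets of diameter at most $\varepsilon k$. Train at budget $(1+\varepsilon)k$ on $n$ independent samples, and fix any measurable classifier $g$. With probability at least $1-\delta$, the population robustness of the trained model at budget $k$ is at least that of $g$ at budget $(1+\varepsilon)^2k$, minus*

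$$O\Big(\sqrt{(N+\log(1/\delta))/n}\Big).$$

*Proof.* Call a pair consisting of a part and a label an *atom*. Let $E$ be the union of the atoms containing a sample on which the model is robust at budget $(1+\varepsilon)k$. By the triangle inequality, the model is robust at budget $k$ throughout $E$. By Theorem 1, the empirical mass of $E$ is at least $r_{(1+\varepsilon)^2k}(g)$. Now apply Hoeffding's inequality to all $4^N$ unions of atoms and to the set where $g$ is robust, and take a union bound. ∎

## 5 Optimality

### 5.1 A Lower Bound for All Model Classes

We assume the *non-uniform Exponential Time Hypothesis* (ETH): for some $\beta>0$, satisfiability of 3-CNF formulas with $s$ clauses has no circuits of size $O(2^{\beta s})$. By the sparsification lemma [12], this is equivalent to the usual formulation in terms of variables. Our second main result is proved in Appendix B.

**Theorem 2.** *Assume non-uniform ETH. There is a constant $c$ such that, for infinitely many $n$, some balanced dataset of $n$ instances in $\{0,\pm3,\pm4\}^d$, with $d=O(n\log^2n)$, has the following properties in the $L_\infty$-norm.*

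1. *Instances with opposite labels are at distance at least $7$. Hence $\mathrm{OPT}_k=1$ for all $k<7/2$.*
2. *Let $h$ be any classifier, possibly abstaining, with $r_3(h)\ge\frac12+n^{-1/7}$. Every Boolean circuit that decides, given $x\in\{0,\pm2\}^d$ and $y$, whether $h$ is robust on $(x,y)$ at budget $1$ has size at least*
$$n^{\log n/(\log\log n)^c}.$$

On these datasets, Theorem 1 with $k=3$ and $\varepsilon=1/7$ gives robustness $1$ with verification time $n^{O(\log n)}$. The exponent is therefore tight up to a power of $\log\log n$. The circuit may depend arbitrarily on the dataset and on $h$, so the lower bound survives unlimited training and preprocessing.

The hard queries use a smaller budget than training does, as Section 2.3 permits. One can also read the theorem with a single attacker of budget $1$. Robustness at budget $3$ then means that this attacker fails on every input within distance $2$ of the training instance, in the spirit of resilience [5].

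### 5.2 Key Intuitions

A standard hardness proof builds a query ball that is covered by the balls of positive training instances, except for holes that encode satisfying assignments. This does not suffice here, because the learner may fill the holes with the positive label.

We therefore use two query balls that touch at one point. One is covered by positive balls apart from its holes, and the other is covered by negative balls apart from its holes. The contact point is a hole of both. Whichever label it receives, one of the queries is not robust, and the verifier reveals that one of two formulas is satisfiable. A tournament argument due to Ko [15] turns this into a circuit for satisfiability.

The positive and negative training balls must nevertheless stay far apart. We arrange this for formulas with $M$ clauses using only $2^{\tilde O(\sqrt M)}$ instances, by adapting a set system of Balodis et al. [2]. Finally, we place many overlapping copies of the construction on the lines of a finite plane. A learner that gives up almost half of the data still retains a complete copy.

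### 5.3 Take-Away Messages

| Model | Norm | Loss | Exact verification |
|---|---|---|---|
| Large-spread, polynomial size | $L_p$, $p<\infty$ | $\tilde\Omega(d^{1/(p+1)})$ | Near-linear for majority voting [7] |
| Oblique tree | $L_p$ | $O(\log\log n)$ | $n^2$ convex programs |
| Tree ensemble of Proposition 3 | $L_\infty$ | $2$ | $O(nd)$ operations |
| Veto ensemble | Any | $1+\varepsilon$ | $n^{O(\varepsilon^{-2}\log n)}$ convex programs |
| **Any model** | $L_\infty$ | Below $7/6$ | $n^{\tilde\Omega(\log n)}$ under non-uniform ETH |

*Table 2: Loss and verification cost.*

- Most of the worst-case loss of large-spread ensembles is due to their particular restriction.
- Some loss is inherent in polynomial-time verification, even on the training set.
- Quasi-polynomial verification makes the loss arbitrarily close to $1$ for every norm.

## 6 Related Work

The closest works are those on large-spread ensembles [7], their boosted version [6] and well-typed ensembles [4]. Each identifies a tractable class and evaluates it empirically. None gives a guarantee relative to the best unrestricted classifier. For $L_\infty$-attackers, Theorem 2 applies to all three and to any further relaxation. Abstention has also been used to build certifiable neural networks [17].

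Yang et al. [21] obtain optimal training robustness by pruning conflicting instances. Voráček and Hein [19] classify the complexity of verifying nearest prototype classifiers for $p\in\{1,2,\infty\}$. The Euclidean rule is efficiently verifiable, but its general guarantee against an $L_p$-attacker has loss $d^{|1/2-1/p|}$. Other work bounds the size of decision trees [20] or neural networks [11] that robustly fit separated data. Our bounds concern the cost of verification, with the architecture left free.

Bubeck et al. [3] and Degwekar et al. [8] give tasks on which robust classifiers are hard to learn or to evaluate. On our datasets both tasks are easy, since the nearest neighbor rule is perfectly robust. The hardness comes from exact verification alone.

Our proofs borrow sparse strategies from [1, 18], median cuts from [13], the tournament argument from [15] and short probabilistically checkable proofs from [9, 10]. Lemma 4 is a variant of the "everywhere almost-hittable" hypergraphs of [2]. The way our two families of instances intersect follows the partial function constructed there. That work concerns certificate complexity and does not consider the complexity of verifying classifiers.

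## 7 Conclusion

Near-optimal robustness and exact verification can be combined on every dataset and for every norm. The verification cost is quasi-polynomial, and under non-uniform ETH no model class avoids it for $L_\infty$. These are worst-case results, and we have not implemented the constructions.

Several questions remain open. The best $L_\infty$ loss compatible with polynomial-time verification lies between $7/6$ and $2$. Our lower bound does not cover $L_1$, or verifiers that answer queries only at the training budget. Our upper bound does not cover $\varepsilon=0$ or $L_0$-attackers.

## A Proof of Theorem 1

Each recursive call at least halves $|R|$, so the recursion has depth at most $\log n+1$. We repeatedly use the fact that $|u\cdot z-u\cdot x|\le k$ for $u\in U$ and $z\in B(x,k)$.

**Lemma 1.** *If $(P,y)$ is emitted and $x\in S^y$, then $P\cap B(x,k)=\varnothing$.*

*Proof.* Every call satisfies the following invariant: $C$ misses $B(x,k)$ for all $x\in S\setminus R$. This is vacuous at the root. Step 3 preserves it, because $u\cdot x\le\mu_u$ implies $u\cdot z\le\mu_u+k$ on $B(x,k)$.

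The pair $(R_0,C_0)$ satisfies the invariant too. Indeed, $|u\cdot x-\mu_u|\ge3k$ implies $|u\cdot z-\mu_u|\ge2k$ on $B(x,k)$.

This proves the lemma for steps 1 and 5. For step 6, only the case $x\in R_0^y$ remains. By (2), the inequality indexed by $x$ in the definition of $P_{y,J}$ fails everywhere on $B(x,k)$. ∎

**Lemma 2.** *The emitted polyhedra cover $\mathbb R^d$. Moreover, given $z$, one can compute in polynomial time a label $y(z)$ such that $z\in W_{y(z)}$.*

*Proof.* Start at the root and maintain $z\in C$. If $R=\varnothing$, step 1 covers $z$. Otherwise, if $z\notin C_0$, then some $u\in U$ has $u\cdot z\ge\mu_u+2k$, because $U=-U$. Descend to the corresponding call.

It remains to handle $z\in C_0$. If step 5 applies, it covers $z$. Otherwise both labels occur in $R_0$. Consider the matrix $(\ell_{x,x'}(z))$ with rows $x\in R_0^{+1}$ and columns $x'\in R_0^{-1}$, where the row player maximizes. Take $y=+1$ if the value of this game is at most zero, and $y=-1$ otherwise. This choice requires one linear program.

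By the minimax theorem and the identity $\ell_{x',x}=-\ell_{x,x'}$, there is a distribution $\pi$ on $R_0^{-y}$ such that

$$\mathbb E_{x'\sim\pi}\,\ell_{x,x'}(z)\le0\qquad\text{for all }x\in R_0^y.$$

For $x,x'\in R_0$ with opposite labels and $u=u_{x,x'}$, we have

$$|\ell_{x,x'}(z)|\le|u\cdot z-\mu_u|+\Big|u\cdot\frac{x+x'}2-\mu_u\Big|<5k.$$

Draw the entries of $J$ independently from $\pi$. By Hoeffding's inequality, each of the inequalities indexed by $R_0^y$ in step 6 fails at $z$ with probability at most

$$\exp\Big(-\frac{2t(\varepsilon k/2)^2}{(10k)^2}\Big)=\exp\Big(-\frac{t\varepsilon^2}{200}\Big)\le\frac1n.$$

There are at most $n-1$ of them. Hence $z\in P_{y,J}$ for some $J$. The algorithm returns $y$ and does not need to find $J$. ∎

**Lemma 3.** *The ensemble has a completion that can be evaluated in polynomial time.*

*Proof.* A member is determined by its recursion path, its label and, in step 6, its tuple $J$. Encode these data as a *name* of a fixed length $b$, polynomial in $n$ and $1/\varepsilon$. Given a string of $b$ bits, we can check in polynomial time whether it is a name and, if so, reconstruct the member.

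Say that $z$ *points to* a member if $z_1=a/2^j$, where $a$ is an odd integer and $j\ge1$, and the $b$ bits preceding the last bit of $|a|$ form that member's name. Each input points to at most one member. The inputs pointing to any given member are dense in $\mathbb R^d$.

Set $h(z)=-y$ if $z$ points to a member $(P,y)$ and $z\in P$. Otherwise set $h(z)=-y(z)$, using Lemma 2. In both cases, $h(z)\ne y$ implies $z\in W_y$. Also, $h\ne y$ on a dense subset of each open polyhedron that vetoes $y$. Thus $h$ is a completion. ∎

This completion is deliberately unstable where the ensemble abstains. Its purpose is to show that Theorem 1 also holds for ordinary binary classifiers.

*Proof of Theorem 1.* By Lemma 2, $V$ is a veto ensemble. By Lemma 1, it is robust at budget $k$ on all of $S$.

Two conflicting instances are at distance at most $2(1+\varepsilon)k$, so their balls of radius $(1+\varepsilon)k$ intersect. The instances on which any classifier is robust at that budget therefore form a conflict-free set. Since $S$ is a largest such set,

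$$r_k(V)\ge|S|/n\ge\mathrm{OPT}_{(1+\varepsilon)k}.$$

The recursion has branching at most $|U|\le n^2$, so it makes $n^{O(\log n)}$ calls. Each call emits at most $2n^t$ members. A member has at most $\log n+1$ inequalities from its path, $2|U|$ from $C_0$, and $n$ from step 6. Lemma 3 supplies the completion. ∎

## B Proof of Theorem 2

All distances in this appendix are in the $L_\infty$-norm. We use the following form of the quasi-linear PCP theorem.

**Fact 1** (Dinur [9], building on [10]). *There are constants $\alpha,c_0>0$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to 3-CNF formulas with $M=\lceil s\log^{c_0}s\rceil$ clauses, for large $s$, with the following properties. Satisfiable formulas are mapped to satisfiable formulas. Unsatisfiable formulas are mapped to formulas in which every assignment falsifies at least $\alpha M$ clauses.*

We call formulas of the latter kind *far*. The number of clauses is made exactly $M$ by repeating clauses cyclically, which at most halves $\alpha$.

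We regard a formula as a list of $M$ clauses over $3M$ variables with values $\pm1$. Each clause has a code in $\{\pm1\}^b$, where $b=\lceil3\log(6M)\rceil$. Throughout, $M$ is sufficiently large and

$$w=\lceil(20/\alpha)\sqrt M\ln M\rceil.$$

### B.1 A Set System

**Lemma 4.** *There are sets $e_1,\dots,e_M\subseteq[M]$, each of size at most $w$, with the following property. Every $X\subseteq[M]$ with $|X|\ge\alpha M$ contains a set $H$ such that both $H$ and*

$$E(H)=\{i:\ e_i\cap H=\varnothing\}$$

*have size at most $w$.*

*Proof.* Put each element in each $e_i$ independently with probability $M^{-1/2}$. By Chernoff's bound, all the sets have size at most $2\sqrt M\le w$ with probability $1-o(1)$.

Call $i$ *poor* for $X$ if $|e_i\cap X|<\alpha\sqrt M/2$. For fixed $X$, these events are independent, and each has probability at most $e^{-\alpha\sqrt M/8}$. The probability that some $X$ has $w$ poor indices is thus at most

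$$2^MM^we^{-w\alpha\sqrt M/8}=o(1).$$

Fix an outcome in which neither failure occurs.

Given $X$, form $H$ from $w$ independent uniform samples of $X$. If $i$ is not poor, then $H$ misses $e_i$ with probability at most $\exp(-w\alpha/(2\sqrt M))\le M^{-10}$. So for some choice of $H$, every index in $E(H)$ is poor. ∎

### B.2 The Basic Configuration

A *side* is a block of $(b+3)M$ features. It has $b$ features for each clause position and one for each variable.

Let $I\subseteq[M]$. Choose a clause for each position in $I$, and choose an assignment $\sigma$. We define two kinds of vectors on a side.

- If $\sigma$ satisfies all the chosen clauses, we obtain a *satisfying pattern on $I$*. Each position in $I$ holds $4$ times the code of its clause. Each variable $j$ that occurs in a chosen clause holds $4\sigma_j$. All other entries are zero.
- If $\sigma$ falsifies all the chosen clauses, we obtain a *falsifying pattern on $I$*. It is defined in the same way, with $3\sigma_j$ in place of $4\sigma_j$.

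The basic configuration consists of two sets of vectors on two sides:

$$Z_{+1}=\{(F,G):\ F\text{ is falsifying on }\{i\},\ G\text{ is satisfying on }e_i,\ i\in[M]\},$$

$$Z_{-1}=\{(G,F):\ G\text{ is satisfying on }E(H),\ F\text{ is falsifying on }H,\ |H|\le w,\ |E(H)|\le w\}.$$

Both sets are nonempty, the second by Lemma 4. There are at most $(M+1)^w$ sets of size at most $w$, and each supports at most $2^{(b+3)w}$ patterns of either kind. Hence, for a suitable constant $C$,

$$|Z_{+1}|+|Z_{-1}|\ \le\ n_0:=2^{\lceil C\sqrt M\log^2M\rceil}.$$

**Lemma 5.** *Every vector in $Z_{+1}$ is at distance at least $7$ from every vector in $Z_{-1}$.*

*Proof.* Let the two vectors come from $i$ and $H$. Either $i\in E(H)$ or $e_i\cap H\ne\varnothing$. So on one of the sides, a satisfying pattern and a falsifying pattern share a position.

If they place different clauses there, some code entry differs by $8$. If they place the same clause there, their assignments disagree on one of its variables, and that entry differs by $7$. ∎

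For a formula $\varphi$, let $\langle\varphi\rangle$ be the side vector that holds twice the code of each clause and zero on the variables. Fix a satisfying assignment $\sigma_\psi$ for every satisfiable formula $\psi$. Let $\langle\psi\rangle^*$ be $\langle\psi\rangle$ with $2\sigma_\psi$ on the variables. For arbitrary $\varphi$ and satisfiable $\psi$, define the queries

$$Q_{+1}(\varphi,\psi)=(\langle\varphi\rangle,\langle\psi\rangle^*),\qquad Q_{-1}(\varphi,\psi)=(\langle\psi\rangle^*,\langle\varphi\rangle).$$

**Lemma 6.** *Let $\psi$ be satisfiable.*

1. *If $\varphi$ is far, then for each label $y$, the ball $B(Q_y(\varphi,\psi),1)$ is covered by the balls $B(\zeta,3)$ with $\zeta\in Z_y$.*
2. *If $\varphi$ is satisfiable, then $Q_{+1}(\varphi,\psi)$ and $Q_{-1}(\psi,\varphi)$ are at distance $2$.*

*Proof.* Item 2 is immediate from the definitions. For item 1, a point of the ball consists of a side $z$ within distance $1$ of $\langle\varphi\rangle$ and a side $z^*$ within distance $1$ of $\langle\psi\rangle^*$. All their entries lie in $[-3,3]$, so they are within $3$ of any zero entry of a pattern.

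An entry within $1$ of $\pm2$ is within $3$ of $\pm4$, with matching sign. Hence, for every $I$, the side $z^*$ is within $3$ of the satisfying pattern on $I$ given by $\psi$ and $\sigma_\psi$.

Let $\sigma$ be the vector of signs of the variable entries of $z$, counting zero as positive. The entry of variable $j$ lies between $0$ and $\sigma_j$, so it is within $3$ of $3\sigma_j$. Let $X$ be the set of positions of the clauses of $\varphi$ that $\sigma$ falsifies. Then $|X|\ge\alpha M$. For every $I\subseteq X$, the side $z$ is within $3$ of the falsifying pattern on $I$ given by $\varphi$ and $\sigma$.

For $y=+1$, take any $i\in X$ and use the patterns on $\{i\}$ and $e_i$. For $y=-1$, take $H\subseteq X$ from Lemma 4 and use the patterns on $H$ and $E(H)$. ∎

### B.3 The Dataset

Choose a prime $q$ with $n_0^3\le q\le2n_0^3$. A *point* is a pair $(a_1,a_2)\in\mathbb F_q^2$ with $a_1\ne0$. Its label is $+1$ if $a_1\in\{1,\dots,(q-1)/2\}$, and $-1$ otherwise. There are $n=q(q-1)$ points, half with each label.

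A *line* is the set of points on the graph of an affine function $\mathbb F_q\to\mathbb F_q$. There are $q^2$ lines. Distinct lines share at most one point, and any two points with opposite labels lie on a common line.

For each line $\Lambda$ and each point $v\in\Lambda$ with label $y$, we assign a *role* $\rho(\Lambda,v)\in Z_y$.

**Lemma 7.** *The roles can be assigned so that the following holds. If a set $K$ contains at least a $1/n_0$ fraction of the points of each label, then some line $\Lambda$ satisfies*

$$\{\rho(\Lambda,v):\ v\in K\cap\Lambda\}=Z_{+1}\cup Z_{-1}.$$

*Proof.* Fix $K$. For a uniformly random line, $|K^y\cap\Lambda|$ has mean $|K^y|/q\ge n_0^2/3$. It is a sum of pairwise independent indicators, one for each first coordinate, so its variance is at most its mean. By Chebyshev's inequality, it is below $n_0^2/6$ with probability at most $12/n_0^2\le1/4$. At least $q^2/2$ lines therefore contain $n_0^2/6$ or more points of $K$ with each label.

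Assign all roles independently and uniformly. On each of these lines, some role is missing from $K$ with probability at most

$$n_0(1-1/n_0)^{n_0^2/6}\le n_0e^{-n_0/6}\le1/8.$$

These events are independent across lines. A union bound over $K$ shows that the assignment fails with probability at most $2^n8^{-q^2/2}<1$. ∎

Fix such an assignment. The feature space has one block of two sides for each line. The instance $x_v$ has the label of $v$. Its block for $\Lambda$ equals $\rho(\Lambda,v)$ if $v\in\Lambda$, and it is zero otherwise. These $n$ instances form our dataset. We have

$$\log n=\Theta(\sqrt M\log^2M),\qquad d=2q^2(b+3)M=O(n\log^2n). \tag{3}$$

Points with opposite labels share a line, so Lemma 5 gives item 1 of the theorem.

**Lemma 8.** *Suppose that $r_3(h)\ge\frac12+n^{-1/7}$. There is a map $\iota$, which places its argument in one block and fixed values from $\{0,\pm2\}$ in all other blocks, with the following property. If $\varphi$ is far and $\psi$ is satisfiable, then for both labels $y$, the classifier $h$ is robust on $(\iota(Q_y(\varphi,\psi)),y)$ at budget $1$.*

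*Proof.* Let $K$ be the set of points $v$ such that $h$ is robust on $x_v$ at budget $3$. It contains at least a $2n^{-1/7}$ fraction of each class. This is at least $1/n_0$, since $n\le4n_0^6\le n_0^7$. Take the line $\Lambda$ given by Lemma 7.

The map $\iota$ places its argument in the block of $\Lambda$. If another line $\Lambda'$ meets $\Lambda$ in a point $v$, fill its block with $2\,\mathrm{sgn}\,\rho(\Lambda',v)$, taken entrywise with $\mathrm{sgn}\,0=0$. Fill all remaining blocks with zero.

Let $z$ be within distance $1$ of $\iota(Q_y(\varphi,\psi))$. By Lemma 6 and the choice of $\Lambda$, its block for $\Lambda$ is within $3$ of $\rho(\Lambda,v)$ for some $v\in K^y\cap\Lambda$. We check that $z$ is also within $3$ of $x_v$ on the block of every other line $\Lambda'$.

- Where $x_v$ is zero, it suffices that all entries of $z$ lie in $[-3,3]$.
- Where $x_v$ is nonzero, we have $v\in\Lambda'$, so $v$ is the unique common point of $\Lambda$ and $\Lambda'$. The entry of $z$ then has the sign of the entry of $x_v$ and magnitude in $[1,3]$. The entry of $x_v$ has magnitude $3$ or $4$.

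Thus $z\in B(x_v,3)$. Since $v\in K$, we conclude that $h(z)=y$. ∎

### B.4 From Verifiers to Satisfiability

**Lemma 9.** *Suppose that some $h$ with $r_3(h)\ge\frac12+n^{-1/7}$ has a verifier circuit of size $T$ as in Theorem 2. Then a circuit of size $\mathrm{poly}(M)\,(T+d)$ accepts all satisfiable formulas with $M$ clauses and rejects all far ones.*

*Proof.* Take $\iota$ from Lemma 8. Say that a satisfiable formula $\psi$ *exposes* $\varphi$ if, for some label $y$, the classifier $h$ is not robust on $(\iota(Q_y(\varphi,\psi)),y)$ at budget $1$. Once $\psi$, $\sigma_\psi$ and $\iota$ are hardwired, two copies of the verifier decide this from $\varphi$. By Lemma 8, a far formula is never exposed.

Now let $\varphi$ and $\psi$ both be satisfiable, possibly equal. The map $\iota$ preserves distances. By Lemma 6, the closed unit balls around $\iota(Q_{+1}(\varphi,\psi))$ and $\iota(Q_{-1}(\psi,\varphi))$ therefore intersect. The classifier cannot return both labels at a common point. Hence $\psi$ exposes $\varphi$, or $\varphi$ exposes $\psi$.

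By averaging over ordered pairs, every nonempty set of satisfiable formulas has a member that exposes at least half of the set. There are at most $2^{bM}$ formulas. Repeatedly choosing such a member among the formulas not yet exposed gives a list of at most $bM+1$ formulas that together expose every satisfiable formula.

The circuit hardwires this list with its satisfying assignments. It accepts $\varphi$ if some formula on the list exposes it. ∎

*Proof of Theorem 2.* The dimension bound and item 1 were established in Section B.3. Put $c=c_0+5$, and suppose that item 2 fails for our dataset for all sufficiently large $M$. By (3), the corresponding verifiers have size

$$T<2^{\log^2n/(\log\log n)^c}=2^{O(M/\log^{c_0+1}M)}.$$

For $M=\lceil s\log^{c_0}s\rceil$, both $T$ and $d$ are $2^{o(s)}$. Fact 1 and Lemma 9 then give circuits of size $2^{o(s)}$ for satisfiability of 3-CNF formulas with $s$ clauses. This contradicts non-uniform ETH. So item 2 holds for infinitely many $M$, and hence for infinitely many $n$. ∎

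## C Proofs of Propositions 2 and 3

*Proof of Proposition 2.* For $a\in\{0,1\}$ and $\omega\in\{0,1\}^d$, put $z(a,\omega)=(a,d^{-1/p}\omega)$. Label $z(0,\mathbf 0)$ and $z(1,\mathbf 1)$ positive, and label $z(1,\mathbf 0)$ and $z(0,\mathbf 1)$ negative. Opposite labels are at $L_p$-distance $1$.

Consider a large-spread ensemble with $r_k=1$ whose trees have at most $s$ leaves. Let $G(\omega)$ be its sum at $z(1,\omega)$ minus its sum at $z(0,\omega)$. Robustness gives $G(\omega)<0$ if $\omega$ has at most $k^pd$ ones, and $G(\omega)>0$ if it has at most $k^pd$ zeros.

At most $1+1/(2k)\le1/k$ trees have a threshold in $[0,1)$ on the first feature. All other trees cancel in $G$. So $G$ is determined by at most $2/k$ decision trees on $\omega$, each with at most $s$ leaves.

Traverse these trees in turn. Whenever the outcome of a test is not yet determined, fix the tested bit so as to enter the child with fewer leaves. This fixes at most $\log s$ new bits per tree and makes $G$ constant. If $(2/k)\log s\le k^pd$, filling the remaining bits with zeros shows that the constant is negative, and filling them with ones shows that it is positive. Hence $\log s>k^{p+1}d/2$. ∎

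*Proof of Proposition 3, item 1.* Keep a largest subset in which opposite labels are more than $4k$ apart. As in Theorem 1, it contains at least an $\mathrm{OPT}_{2k}$ fraction of the data. If it has only one label, use a constant classifier. Otherwise let $\Delta>4k$ be its least distance between opposite labels, and put $g=\Delta-2k$.

Divide each axis into *cells* $(jg-2k,jg]$ and the *gaps* between them. Around each retained positive instance $x$, take the smallest box containing $B(x,k)$ whose sides have the form $(ig-2k,jg]$ with integers $i\le j$. Every point of this box is at distance less than $k+g=\Delta-k$ from $x$. The box therefore misses the balls of radius $k$ around the retained negative instances.

Predict $+1$ exactly on the union of the boxes. Each of the $m$ boxes is recognized by a tree with $2d$ tests. Adding $m-1$ constant positive trees turns the union into a majority vote.

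A query ball is robustly negative exactly when it meets no box. We claim that a ball of radius at most $k$ is robustly positive exactly when it lies in a single box. Choose a point $z$ of the ball whose coordinates lie in gaps whenever possible. Each side of the ball either lies in one cell, or lies in the gap of the chosen coordinate together with its two neighboring cells. In both cases, a side of a box that contains the chosen coordinate contains the whole side of the ball. So any box containing $z$ contains the ball, which proves the claim. Both tests take $O(nd)$ operations. ∎

*Proof of Proposition 3, item 2.* Put $\kappa=\lceil\log\log n\rceil+1$. Prune as in Section 4.2.1, now requiring $u_{x,x'}\cdot(x-x')>4\kappa k$. This can be arranged whenever $\|x-x'\|>(4\kappa+2)k$, so the retained fraction is at least $\mathrm{OPT}_{(2\kappa+1)k}$.

Each node of the tree holds a set $R$ that includes every retained instance whose ball of radius $k$ reaches the node. If $R$ has only one label, the node is a leaf with that label. Otherwise, for some vector $u$ of dual norm at most $1$, the values $u\cdot x$ on $R$ span more than $4\kappa k$. After possibly negating $u$, one of them exceeds their median $\mu$ by more than $2\kappa k$.

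Let $\tau_j$ be the fraction of $R$ with $u\cdot x>\mu+2jk$. Then $\tau_0\le1/2$ and $\tau_\kappa\ge1/n>2^{-2^\kappa}$. Hence $\tau_{j+1}\ge\tau_j^2$ for some $j<\kappa$.

Use the test $u\cdot z\le\mu+(2j+1)k$. Pass the instances with $u\cdot x\le\mu+(2j+2)k$ to the left child, and those with $u\cdot x>\mu+2jk$ to the right child. The two fractions, $1-\tau_{j+1}$ and $\tau_j$, lie strictly between $0$ and $1$, and

$$(1-\tau_{j+1})^2+\tau_j^2\le1.$$

By induction, the subtree has at most $|R|^2$ leaves. The tree is robust on all retained instances. Each leaf region is a polyhedron, so verification takes one convex program per leaf. ∎
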